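\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{\small\bf Theorem}
\newtheorem{lem}{\small\bf Lemma}
\newtheorem{cor}{\small\bf Corollary}
\newtheorem{rem}{\small\bf Remark}
\newtheorem{defi}{\small\bf Definition}
\newenvironment{REM}{\begin{rem}\rm}{\end{rem}}
\newenvironment{DEFI}{\begin{defi}\rm}{\end{defi}}
\newenvironment{pr}[1]{\noindent{\small\bf #1:}}{\ \mbox{Q.E.D.}\par\bigskip}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{{\cal CC}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\title{\bf A convolution characterization\\ of the discrete Cauchy distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A density $g$ generates the family of lattice distributions
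$p_\lambda(k)\propto g(k/\lambda)$. For the centred Cauchy density this is the
Cauchy-Cacoullos family, in which the convolution of two members is a mixture of
two members. It is shown that no other density on the line has this property,
even when any fixed number of components is allowed, provided that $g$ is
piecewise continuous, positive at zero, and dominated by a bounded, integrable,
decreasing function of $|x|$. In higher dimensions, no even continuous density
satisfying the last two conditions has the property. The proofs rest on a
classification that needs no regularity: if $X,Y$ are real and i.i.d., and every
$aX+bY$ with $a,b>0$ is distributed as $X$ times an independent nonnegative
factor with at most $N$ values, $N$ being fixed, then $X$ is strictly stable or
has a symmetric two-point distribution.
\end{abstract}

\section{Introduction and summary}
\label{sec.1}

Following a suggestion of Cacoullos, Papadatos \cite{Pa} restricted the Cauchy
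scale family to the integers. The outcome is the {\it Cauchy-Cacoullos family}
$\CC$, with probability mass functions (p.m.f.'s)
\[
f_\lambda(k)=\frac{\tanh(\lambda\pi)}{\pi}\,\frac{\lambda}{\lambda^2+k^2},
\qquad k\in\Z,\quad \lambda>0,
\]
to which one adds the unit mass at zero, $f_0$. He found the characteristic
function (ch.f.)\ of $f_\lambda$ to be
$\cosh(\lambda(t-\pi))/\cosh(\lambda\pi)$ on $[0,2\pi]$, and deduced
(\cite{Pa}, Theorem 5) that
\be
\label{two}
f_a*f_b=\frac{\cosh((a+b)\pi)\,f_{a+b}+\cosh((a-b)\pi)\,f_{|a-b|}}
{2\cosh(a\pi)\cosh(b\pi)} .
\ee
Thus, discretization changes the convolution rule of the Cauchy law by just one
extra component.

Other densities have been discretized in the same way, among them the normal
\cite{Ke}, the Student (\cite{Pa}, Remark 2) and the hyperbolic secant
\cite{Pl}. Formula (\ref{two}) therefore suggests two questions:

\begin{itemize}
\item[(A)] Does every strictly stable density leave a formula of this kind on
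the integers, or is it peculiar to the Cauchy?

\item[(B)] Can some other density, stable or not, satisfy such a formula if we
allow a larger fixed number of components, with arbitrary weights and scales?
\end{itemize}

Both are answered by Theorem \ref{theo.1} in Section \ref{sec.2}: among the
densities on $\R$ that satisfy the mild conditions of Definition \ref{def.1},
only the centred Cauchy admits a convolution formula with a bounded number of
components. Symmetry, moments and infinite divisibility are not assumed. In
Section \ref{sec.3} we solve the corresponding problem for ordinary scale
families on the line (Theorem \ref{theo.2}), and this leaves only strictly
stable densities as candidates. In Section \ref{sec.4} we eliminate all of them
except the Cauchy. We also show there that (\ref{two}) has no multivariate
analogue among the even densities of Definition \ref{def.1} (Theorem
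\ref{theo.3}).

The usual discrete analogues of stability replace multiplication by thinning or
a related random operation; see \cite{SvH}, \cite{SK}, \cite{To}. They do not
concern the restriction of a density to the lattice, and (\ref{two}) is the only
earlier result on (A) and (B) that we know. Theorem \ref{theo.2} belongs to the
theory of weakly stable laws, whose scale mixtures are closed under convolution.
This theory grew out of the work of Kingman \cite{Ki} and Urbanik \cite{U64};
see \cite{JMOW} for many examples. The closest result known to us is due to
Misiewicz, Oleszkiewicz and Urbanik \cite{MOU}: a weakly stable law (with
coefficients of both signs allowed) that has an atom is concentrated at zero or
is a symmetric two-point law. In Theorem \ref{theo.2} the discreteness is
imposed on the mixing law instead. The case $N=1$ is the definition of strict
stability. Characterizations of particular generalized convolutions go back to
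\cite{U67} and \cite{Ku}, and special cases of Theorem \ref{theo.2} may be
implicit in that literature, but we know of no treatment of an arbitrary bound
$N$.

\section{Discretized scale families}
\label{sec.2}

\begin{DEFI}
\label{def.1}
A probability density $g$ on $\R^d$ is {\it admissible} if it is continuous,
$g(0)>0$, and $g(x)\leq G(|x|)$ for a bounded nonincreasing function $G$ with
$\int G(|x|)dx<\infty$. For $d=1$ we also allow finitely many points at which
$g$ is continuous from one side only. The {\it discretized scale family} of $g$
consists of the p.m.f.'s
\[
p_\lambda(k)=\frac{g(k/\lambda)}{\sum_{j\in\Z^d}g(j/\lambda)},
\qquad k\in\Z^d,\quad\lambda>0,
\]
and of the unit mass at zero, $p_0$. It is {\it almost closed} if there is an
integer $N$ such that, for all sufficiently large $a$ and $b$, the convolution
$p_a*p_b$ is a mixture of at most $N$ members of the family.
\end{DEFI}

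The weights and the scales in the mixture may depend on $(a,b)$ in any manner.
Our main result is the following.

\begin{theo}
\label{theo.1}
The discretized scale family of an admissible density $g$ on $\R$ is almost
closed if and only if
\[
g(x)=\frac{1}{\pi}\,\frac{\omega}{\omega^2+x^2}
\quad\mbox{for some }\omega>0 .
\]
In this case the family is $\CC$, and two components suffice for all $a,b$.
\end{theo}

The proof is completed in Section \ref{sec.4}. Since $f_a*f_a$ does not belong
to $\CC$ when $a>0$ (\cite{Pa}, Remark 3), one component is never enough:

\begin{cor}
No admissible density on $\R$ has a discretized scale family that is closed
under convolution. The discrete normal, Laplace and hyperbolic secant families,
and the discrete Student families with $\nu>0$, $\nu\neq1$, degrees of freedom,
are not almost closed.
\end{cor}

\begin{REM}
The bound on the number of components cannot be dropped. The uniform density on
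$[-1,1]$ is admissible, and its family consists of the uniform laws $u_n$ on
$\{-n,\ldots,n\}$. Every convolution is a finite mixture, by the Clebsch-Gordan
rule
\[
u_m*u_n=\sum_{l=|m-n|}^{m+n}\frac{2l+1}{(2m+1)(2n+1)}\,u_l .
\]
\end{REM}

\begin{REM}
It is also essential that the family comes from a density. If $\xi$ is the
ch.f.\ of any law on $\Z$, then so is
\[
\frac{\cosh(\lambda\pi\sqrt{\xi(t)})}{\cosh(\lambda\pi)}
=\frac{1}{\cosh(\lambda\pi)}\sum_{n=0}^\infty
\frac{(\lambda\pi)^{2n}}{(2n)!}\,\xi(t)^n ,
\]
and these laws obey the rule (\ref{two}). The family $\CC$ corresponds to
$\xi(t)=(1-t/\pi)^2$, $0\leq t\leq2\pi$.
\end{REM}

The first step is to pass from the lattice to the continuum.

\begin{lem}
\label{lem.1}
Let $g$ be an admissible density on $\R^d$ whose family is almost closed, with
bound $N$. Let $X,Y$ be independent with density $g$. Then for all $a,b>0$ there
is a random variable {\rm (r.v.)} $R_{a,b}\geq0$, independent of $X$ and taking
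at most $N$ values, such that
\be
\label{weak}
aX+bY\eqd R_{a,b}\,X .
\ee
\end{lem}

\begin{pr}{Proof}
Let $X_\lambda\sim p_\lambda$. Convergence of Riemann sums, whose tails are
controlled by $G$, shows that $X_\lambda/\lambda\to X$ in distribution as
$\lambda\to\infty$. Moreover, $\{X_\lambda:\lambda\leq L\}$ is tight for each
$L$, because $\Pr(|X_\lambda|>x)\leq g(0)^{-1}\sum_{|k|>x}G(|k|/L)$.

For large $n$ write $p_{na}*p_{nb}=\sum_{j=1}^Nw_{jn}\,p_{\lambda_{jn}}$, and
divide the corresponding r.v.'s by $n$. The left side converges to the law of
$aX+bY$. Along a subsequence, $w_{jn}\to w_j$ and
$\lambda_{jn}/n\to r_j\in[0,\infty]$. If $r_j<\infty$, the two facts above give
$X_{\lambda_{jn}}/n\to r_jX$ in distribution. If $r_j=\infty$, then
$|X_{\lambda_{jn}}|/n\to\infty$ in probability, and tightness of the left side
forces $w_j=0$. We let $R_{a,b}$ take the values $r_j$ with probabilities $w_j$.
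\end{pr}

\section{Almost closed scale families on the line}
\label{sec.3}

Recall that $X$ is strictly stable if for all $a,b>0$ there is $c>0$ with
$aX+bY\eqd cX$, where $Y$ is an independent copy of $X$. Constants are included.

\begin{theo}
\label{theo.2}
Let $X,Y$ be i.i.d.\ real r.v.'s. Suppose that there is $N$ such that, for all
$a,b>0$, {\rm (\ref{weak})} holds with a r.v.\ $R_{a,b}\geq0$ that is
independent of $X$ and takes at most $N$ values. Then either

{\rm (i)} $X$ is strictly stable, and $aX+bY\eqd cX$ for every value $c$ of
$R_{a,b}$; or

{\rm (ii)} $\Pr(X=x_0)=\Pr(X=-x_0)=1/2$ for some $x_0>0$.
\end{theo}

Here ``value'' means a value of positive probability. Both cases occur; in (ii),
$R_{a,b}$ equals $a+b$ or $|a-b|$ with equal probabilities.

The idea of the proof is to let $b\to0$ in (\ref{weak}), which gives an
eigenvalue equation for the ch.f.\ of $X$. This is a classical way to study a
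product formula, the Bessel functions of \cite{Ki} being the model example. The
bound $N$ ensures that the equation has only finitely many nonlocal terms. We
then compare its solutions at infinity with those of (\ref{weak}) for $a=b=1$.

Throughout this section the hypotheses of Theorem \ref{theo.2} are in force, and
we exclude the trivial case $X=0$. The letters $C,\epsilon$ denote positive
constants that may change from line to line. The ch.f.\ $\phi$ of $X$ satisfies
\be
\label{prod}
\phi(at)\phi(bt)=\E\,\phi(R_{a,b}t).
\ee
For $a=b=1$ we write this as
\be
\label{sq}
\phi(t)^2=\rho_0+\sum_{j=1}^M\rho_j\,\phi(c_jt),\qquad 0<c_1<\cdots<c_M,
\ee
where $\rho_0\geq0$, $\rho_1,\ldots,\rho_M>0$ and $\sum_{j=0}^M\rho_j=1$. Some
$c_j$ differs from $1$, since otherwise the continuous function $\phi$ would
take at most two values and would be constant. We fix a number $c_*>1$ among the
$c_j$ and $1/c_j$, and put $b_n=c_*^{-n}$.

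We also have $\Pr(X=0)=0$. Indeed, the events $\{Y\neq0,\,X+bY=0\}$, $b>0$, are
disjoint, so one of them is null. For that $b$,
\[
\Pr(X=0)\leq\Pr(R_{1,b}X=0)=\Pr(X+bY=0)=\Pr(X=0)^2 .
\]

Two known tools will be needed. The first is the compactness argument behind the
L\'evy-Khintchine formula (cf.\ \cite{Fe}, Chapter XVII). Put
$h(x)=\max(-1,\min(x,1))$ and, for a r.v.\ $U$ with values in
$[-\infty,\infty]$, put $\|U\|=\E h(U)^2+|\E h(U)|$. Suppose that
$\|U_n\|=O(\epsilon_n)$. Along a subsequence, $\E h(U_n)/\epsilon_n\to\gamma$,
and the measures $h(x)^2\Pr(U_n\in dx)/\epsilon_n$ converge weakly on
$[-\infty,\infty]$ to a finite measure $K$. Hence
\be
\label{helly}
\frac{\E F(U_n)-F(0)}{\epsilon_n}\to
\gamma F'(0)+\int\frac{F(x)-F(0)-F'(0)h(x)}{h(x)^2}\,K(dx)
\ee
for every $F\in C^2(\R)$ with finite limits at $\pm\infty$; the integrand is
$F''(0)/2$ at $x=0$. If $\epsilon_n=\|U_n\|$, then $\gamma$ and $K$ are not both
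zero. If each $U_n$ takes at most $N$ values, then $K$ is carried by at most $N$
points, and the limit in (\ref{helly}) has the form
\be
\label{L}
\begin{split}
{\cal L}F={}&AF''(0)+BF'(0)+\sum_{l}w_lF(\log q_l)\\
&+w_0F(-\infty)+w_\infty F(\infty)-WF(0).
\end{split}
\ee
Here the sum over $l\geq1$ is finite (possibly empty), the $q_l\neq1$ are
distinct positive numbers, $w_l>0$, $A,w_0,w_\infty\geq0$, $B\in\R$, and
$W=w_0+w_\infty+\sum_lw_l$.

The second tool is the theorem of Deny \cite{De} and Lau and Rao \cite{LR}; see
\cite{RL} for its use in characterizations of stable laws. Put
$m(s)=\sum_{j=1}^M\rho_jc_j^s$. The theorem states that a continuous nonnegative
solution of
\be
\label{deny}
2u(t)=\sum_{j=1}^M\rho_j\,u(c_jt),\qquad t>0,
\ee
is almost everywhere equal to $\sum_st^sP_s(\log t)$, where $s$ runs over the
real roots of $m(s)=2$, and each $P_s\geq0$ has all the numbers $\log c_j$ as
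periods. Since $m$ is convex and $m(0)\leq1$, there is at most one positive
root, $\alpha$, and $m'(\alpha)>0$. If $u(0+)=0$, a negative root cannot
contribute. In that case either $u\equiv0$, or $\alpha$ exists and
\be
\label{scal}
u(c_jt)=c_j^\alpha\,u(t),\qquad t>0,\quad j=1,\ldots,M.
\ee

\begin{lem}
\label{lem.2}
The root $\alpha$ exists. With $\eta_n=\|b_nX\|$, the functions
$(1-\phi(b_nt))/\eta_n$ converge along a subsequence, pointwise and locally
boundedly, to a function $\psi$ such that
\be
\label{lin}
\psi(at)+\psi(bt)=\E\,\psi(R_{a,b}t),\qquad a,b>0.
\ee
For $t>0$ we have $\psi(t)=t^\alpha P(\log t)$, where the complex function $P$
is continuous, has all the $\log c_j$ as periods, has no zeros, and has nonzero
mean.
\end{lem}

\begin{pr}{Proof}
Note that $0<\eta_n\to0$. Let $T(x)=\Pr(|X|>x)$. From (\ref{sq}),
\[
2T(2x)(1-T(x))\leq\Pr(|X+Y|>x)\leq T(x/c_M),
\]
so that $T(Lx)\leq\frac23T(x)$ for large $x$, with $L=2+2c_M$. Therefore
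$\Pr(|b_nX|>L^k)\leq(2/3)^k\eta_n$ for all $k\geq0$ and all large $n$. Thus, for
$U_n=b_nX$ and $\epsilon_n=\eta_n$, the measures leading to (\ref{helly}) are
tight on $\R$, and we may take $F(x)=e^{itx}$. The limit is
\[
\psi(t)=-i\gamma t+\int_\R\frac{1-e^{itx}+ith(x)}{h(x)^2}\,K(dx),
\]
and the convergence is dominated by $C(1+t^2)$. This is a L\'evy-Khintchine
exponent, and $\psi\not\equiv0$ by uniqueness of the representation. Replacing
$t$ by $b_nt$ in (\ref{prod}) and passing to the limit gives (\ref{lin}). In
particular, $u={\rm Re}\,\psi\geq0$ and $v={\rm Im}\,\psi$ solve (\ref{deny}).

If $u\equiv0$, then $\psi(t)=-i\gamma t$ with $\gamma\neq0$. So $m(1)=2$, and
the lemma holds with $\alpha=1$ and $P$ constant.

Let $u\not\equiv0$. Then $\alpha$ exists and $u$ satisfies (\ref{scal}); we show
that $v$ does too. For $k=2,3$ we have $|k\sin x-\sin kx|\leq8(1-\cos x)$. Hence
$8u(t)+kv(t)-v(kt)$ is a nonnegative solution of (\ref{deny}) vanishing at $0$,
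and it satisfies (\ref{scal}). It follows that
\[
\Delta_j(t):=v(c_jt)-c_j^\alpha v(t)
\]
obeys $\Delta_j(kt)=k\Delta_j(t)$ for $k=2,3$. By continuity,
$\Delta_j(t)=\gamma_jt$. As $\Delta_j$ solves (\ref{deny}), we get
$\gamma_j(m(1)-2)=0$, so $\gamma_j=0$ if $\alpha\neq1$. If $\alpha=1$, the
continuous function $H(x)=e^{-x}v(e^x)$ satisfies
$H(x+\log c_j)-H(x)=\gamma_j/c_j$. Then $\kappa=\lim_{x\to\infty}H(x)/x$ exists,
and $\gamma_j=\kappa c_j\log c_j$. By (\ref{deny}),
$0=\sum_j\rho_j\Delta_j(1)=\kappa m'(1)$, and again all $\gamma_j$ vanish.

Thus $P$ is periodic as stated, and its mean has positive real part. Finally,
the zeros of a L\'evy-Khintchine exponent form a closed subgroup of $\R$. This
subgroup is proper and is invariant under division by $c_*$, so it is $\{0\}$.
\end{pr}

\begin{lem}
\label{lem.3}
Let $D=t\,d/dt$. There are coefficients as in {\rm (\ref{L})} such that, in the
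sense of distributions on $(0,\infty)$,
\be
\label{ode}
AD^2\phi(t)+BD\phi(t)+\sum_lw_l\,\phi(q_lt)+w_0-W\phi(t)=-\psi(t)\phi(t).
\ee
Moreover, either $A=B=0$, or $\psi(t)=\omega t^\alpha$ with a complex constant
$\omega\neq0$.
\end{lem}

\begin{pr}{Proof}
We stay within the subsequence of Lemma \ref{lem.2} and put
$V_n=\log R_{1,b_n}\in[-\infty,\infty)$. We claim that $\|V_n\|=O(\eta_n)$.
Otherwise $\eta_n=o(\|V_n\|)$ along a subsequence, and (\ref{helly}) with
$\epsilon_n=\|V_n\|$ gives a functional ${\cal L}$ whose coefficients are not
all zero. Take $\chi\in C_c^\infty(\R)$ and $F(v)=\E\chi(v+\log|X|)$. The
function $x\mapsto\chi(\log|x|)$ is smooth with compact support, so
(\ref{weak}) and Taylor's formula give
\[
\E F(V_n)-F(0)=\E\chi(\log|X+b_nY|)-\E\chi(\log|X|)=O(\eta_n).
\]
Hence ${\cal L}F=0$, where $F(\pm\infty)=0$. Approximating $e^{i\tau x}$ by such
functions $\chi$, we obtain
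\[
\Big(-A\tau^2+iB\tau+\sum_lw_l(q_l^{i\tau}-1)-w_0-w_\infty\Big)\,
\E|X|^{i\tau}=0 .
\]
The first factor must vanish for all small real $\tau$. Its real part is a sum
of nonpositive terms, so $A=W=0$, and then $B=0$. This contradiction proves the
claim.

Now apply (\ref{helly}) to $V_n$ with $\epsilon_n=\eta_n$ and
\[
F(v)=\int_0^\infty\chi(t)\phi(e^vt)\frac{dt}{t},
\qquad\chi\in C_c^\infty(0,\infty).
\]
This function is smooth and $F(-\infty)=\int\chi(t)dt/t$. Also $F(\infty)=0$, by
the Riemann-Lebesgue lemma and $\Pr(X=0)=0$. By (\ref{prod}),
\[
\E F(V_n)-F(0)=\int_0^\infty\chi(t)\phi(t)\big(\phi(b_nt)-1\big)\frac{dt}{t}.
\]
Dividing by $\eta_n$ and taking limits yields (\ref{ode}).

Suppose, finally, that $P$ is not constant. Then it has nonzero Fourier
coefficients at the frequency $0$ and at some frequency $\tau\neq0$. Since
$\log b_n$ is a period of $P$, (\ref{lin}) gives
\[
(1+b_n^\alpha)P(x)=\E\big[e^{\alpha V_n}P(x+V_n);\,V_n>-\infty\big].
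\]
Comparing these two Fourier coefficients on both sides, we find
\[
\E\big[e^{\alpha V_n}(1-e^{i\tau V_n});\,V_n>-\infty\big]=0 .
\]
So the finite values of $V_n$ lie in $(2\pi/\tau)\Z$, and
$\Pr(V_n\neq0)\leq C\|V_n\|=O(\eta_n)$. Consequently
$|{\cal L}F|\leq C\sup|F|$ for all $F$, which forces $A=B=0$.
\end{pr}

Let $r$ be the order of (\ref{ode}): $r=2$ if $A>0$, $r=1$ if $A=0\neq B$, and
$r=0$ otherwise. We call a function {\it rapidly decreasing} if it is
$O(t^{-k})$ as $t\to\infty$ for every $k$.

\begin{lem}
\label{lem.4}
{\rm (i)} If $\phi(t)\to0$ as $t\to\infty$, then $\rho_0=w_0=0$ and $\phi$ is
rapidly decreasing.

\noindent
{\rm (ii)} Otherwise, $M=1$ and $\rho_1\in\{1,1/2\}$.
\end{lem}

\begin{pr}{Proof}
In case (i), $\rho_0=0$ is immediate from (\ref{sq}).

Let $r=0$. By (\ref{ode}), $\psi\phi$ is bounded, so $\phi(t)=O(t^{-\alpha})$.
We are therefore in case (i), and $\psi(t)\phi(t)\to-w_0$. Multiply (\ref{sq})
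by $\psi(t)=c_j^{-\alpha}\psi(c_jt)$ and let $t\to\infty$. This gives
$w_0\,m(-\alpha)=0$, so $w_0=0$. Each further use of (\ref{ode}) now improves
the bound on $\phi$ by a factor $t^{-\alpha}$.

Let $r\geq1$, so that $\psi(t)=\omega t^\alpha$. Put $x=t^{\alpha/r}$,
$y(x)=\phi(t)$, $\ell_j=c_j^{\alpha/r}$ for $j\geq1$, and $\ell_0=1$. Equation
(\ref{ode}) becomes
\be
\label{ode2}
y^{(r)}+\frac{\beta}{x}\,y^{(r-1)}+\kappa\omega y
=\frac{\kappa}{x^r}\Big(Wy(x)-\sum_lw_l\,y(q_l^{\alpha/r}x)-w_0\Big),
\ee
with real constants $\beta$ and $\kappa\neq0$. The right side is continuous, so
$y\in C^r$. Define
\[
\Omega(x)=\sup_{z\geq x}\big(|y(z)|+w_0z^{-r}\big),
\]
and fix $L$ such that $1/L$ is smaller than all the numbers $\ell_j$ and
$\ell_jq_l^{\alpha/r}$, $0\leq j\leq M$.

Suppose that $x_n\to\infty$ and $\delta_n>0$ satisfy
$\Omega(x_n/L)=O(\delta_n)$. Along a subsequence,
$w_0x_n^{-r}/\delta_n\to\theta$. The functions
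$y_{jn}(s)=y(\ell_j(x_n+s))/\delta_n$, $0\leq j\leq M$, are uniformly bounded on
each compact interval for large $n$, and there they satisfy
\[
y_{jn}^{(r)}+o(1)\,y_{jn}^{(r-1)}+\kappa\omega\ell_j^r\,y_{jn}
=-\kappa\theta+o(1).
\]
Their derivatives up to order $r$ are therefore uniformly bounded on compact
intervals. (For $r=2$ use the inequality
$\sup|F'|\leq C(\sup|F|+\sup|F''|)$.) Along a further subsequence, $y_{jn}$
converges locally uniformly to a solution of the limiting equation, that is, to
\be
\label{lim}
y_j(s)=-\frac{\theta}{\omega\ell_j^r}
+\sum_{\zeta:\ \zeta^r=-\kappa\omega}a_{j\zeta}\,e^{\zeta\ell_js}.
\ee
Observe that the exponents $\zeta\ell_j$ with $1\leq j\leq M$ are distinct and
nonzero.

(i) It suffices to show that $\Omega$ is rapidly decreasing. If it is not, then
it is positive, and the ratio $\Omega(z/(L\ell_1))/\Omega(z)$ does not tend to
infinity. So this ratio is bounded along a sequence $z_n'\to\infty$. Choose
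$z_n\geq z_n'$ with
\[
\delta_n:=|y(z_n)|+w_0z_n^{-r}\geq\Omega(z_n')/2,
\]
and put $x_n=z_n/\ell_1$. Then $\Omega(x_n/L)=O(\delta_n)$, $\delta_n\to0$, and
the limits satisfy $|y_1(0)|+\theta\ell_1^{-r}=1$. Dividing (\ref{sq}) by
$\delta_n$, we get $\sum_{j=1}^M\rho_jy_j=0$. Linear independence of the
exponentials in (\ref{lim}) gives $\theta=0$ and $y_1=0$, a contradiction.

(ii) Fix $k\in\{1,\ldots,M\}$. Take $\delta_n=1$, and $x_n\to\infty$ such that
$|y(\ell_kx_n)|$ stays away from zero. Then $\theta=0$, $y_k\not\equiv0$, and
\[
y_0^2=\rho_0+\sum_{j=1}^M\rho_jy_j .
\]
The only nonzero exponents that can occur on the left are the numbers $2\zeta$.
Hence $\ell_k=2$. As $k$ was arbitrary, $M=1$, and
$2=m(\alpha)=2^r\rho_1$.
\end{pr}

\begin{lem}
\label{lem.5}
If $\phi(t)\to0$ as $t\to\infty$, then $M=1$ and $\rho_1=1$.
\end{lem}

\begin{pr}{Proof}
We use Lemma \ref{lem.4}(i). Suppose that $M\geq2$. Since $\rho_0=0$ and
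$m(\alpha)=2$, we have $c_1^\alpha<2$. Choose $c>\max(1,c_1)$ with $c^\alpha<2$,
and define $\sigma>\alpha$ by $c^\sigma=2$. Choose $k$ with
$(c_1/c_2)^k\leq\rho_1/2$, and put
\[
H(t)=\sup_{x\geq1}x^k|\phi(xt)|,\qquad t>0 .
\]
This function is finite, and $H(xt)\leq x^{-k}H(t)$ for $x\geq1$. Solving
(\ref{sq}) for $\phi(c_1t)$, we find
$\rho_1H(c_1t)\leq H(t)^2+(c_1/c_2)^kH(c_1t)$. Hence
\[
H(ct)\leq H(c_1t)\leq\frac{2}{\rho_1}H(t)^2 .
\]
Starting at a point $t_0$ with $2H(t_0)/\rho_1\leq e^{-1}$, we obtain
$2H(c^nt_0)/\rho_1\leq e^{-2^n}$. Thus
\be
\label{decay}
|\phi(t)|\leq C\exp(-\epsilon t^\sigma),\qquad t\geq0 .
\ee
We show that (\ref{ode}) does not allow such fast decay.

Let $r\geq1$. The Mellin transform $\Phi(s)=\int_0^\infty\phi(t)t^{s-1}dt$ is
analytic for ${\rm Re}\,s>0$ and is not identically zero. Test (\ref{ode})
against $t^{s-1}$, using a smooth cutoff in the variable $\log t$. Since
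$w_0=0$, this gives
\[
-\omega\,\Phi(s+\alpha)=\Big(As^2-Bs+\sum_lw_lq_l^{-s}-W\Big)\Phi(s).
\]
For large real $s$ the bracket has modulus at least $\epsilon s$. Indeed, the
sum grows exponentially if some $q_l<1$, and otherwise it is bounded and the
polynomial dominates. Fixing a large $s$ with $\Phi(s)\neq0$, we get
\[
\log|\Phi(s+n\alpha)|\geq n\log n-O(n).
\]
On the other hand, (\ref{decay}) gives
$|\Phi(x)|\leq C\epsilon^{-x/\sigma}\Gamma(x/\sigma)$ for $x>0$, so that
\[
\log|\Phi(s+n\alpha)|\leq(\alpha/\sigma)\,n\log n+O(n).
\]
This contradicts $\sigma>\alpha$.

Let $r=0$. We first note that $T=\sup\{t:\phi(t)\neq0\}$ is infinite. If it were
finite, the supports of the two sides of (\ref{sq}) would end at $T$ and
$T/c_1$, so $c_1=1$. Then $\phi^2=\rho_1\phi$ on $(T/c_2,\infty)$, and by
continuity $\phi$ would vanish there, although $T/c_2<T$.

If no $q_l$ is smaller than $1$, then (\ref{ode}) shows that
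$S(t)=\sup_{x\geq t}|\phi(x)|$ satisfies $S(t)\leq Ct^{-\alpha}S(t)$. This
contradicts $T=\infty$. Otherwise, we solve (\ref{ode}) for the term with the
smallest $q_l$ and obtain
\[
|\phi(t)|\leq Ct^\alpha\max_{q\in Q}|\phi(qt)|,\qquad t\geq1,
\]
for a finite set $Q\subset(1,\infty)$. Starting at $t_0\geq1$ with
$\phi(t_0)\neq0$, we can then choose points $t_n$ with $t_{n+1}/t_n\in Q$ and
$|\phi(t_n)|\geq e^{-Cn^2}$, $n\geq1$. Since $t_n\geq(\min Q)^n$, this
contradicts (\ref{decay}).
\end{pr}

\begin{pr}{Proof of Theorem \ref{theo.2}}
By Lemmas \ref{lem.4} and \ref{lem.5}, $M=1$ and $\rho_1$ is $1$ or $1/2$.

Let $\rho_1=1$. Then $\phi(c_1t)=\phi(t)^2$ with $c_1=2^{1/\alpha}>1$, so
$\phi(t)=\phi(c_1^{-n}t)^{2^n}$ has no zeros. Write $\phi=e^{-\Lambda}$ with
$\Lambda$ continuous and $\Lambda(0)=0$; then $\Lambda(c_1t)=2\Lambda(t)$. Fix
$a,b,t$. Replacing $t$ by $c_1^{-n}t$ in (\ref{prod}) gives
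\[
e^{-z(\Lambda(at)+\Lambda(bt))}=\E\,e^{-z\Lambda(R_{a,b}t)}
\]
for $z=2^{-n}$, and hence for all complex $z$, both sides being entire. The
right side is a finite sum of exponentials with positive weights. Therefore
$\Lambda(ct)=\Lambda(at)+\Lambda(bt)$ for every value $c$ of $R_{a,b}$, which
proves (i).

Let $\rho_1=1/2$. Then $\phi(c_1t)=2\phi(t)^2-1$. Writing $\phi(t)=\cos z$ with
$z$ complex, we get $\phi(c_1^nt)=\cos(2^nz)$, which is bounded only if $z$ is
real. So $\phi$ is real and $X$ is symmetric. Since $\Pr(X=0)=0$, every atom of
$X$ has mass at most $1/2$, while
\[
\sum_x\Pr(X=x)^2=\Pr(X+Y=0)=\rho_0=\frac12 .
\]
This is possible only if there are two atoms of mass $1/2$, which is (ii).
\end{pr}

\section{The discretization of stable densities}
\label{sec.4}

Let $g$ be an admissible strictly stable density on $\R^d$, with ch.f.\ $\phi$.
The continuity requirement in Definition \ref{def.1} makes $g$ the continuous
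version of the density. By Poisson's summation formula,
\be
\label{poisson}
\Theta_\lambda(t):=\sum_{n\in\Z^d}\phi\big(\lambda(t+2\pi n)\big)
=\lambda^{-d}\sum_{k\in\Z^d}g(k/\lambda)e^{ik\cdot t},\qquad\lambda>0 .
\ee
So $p_\lambda$ has ch.f.\
$\phi_\lambda=\Theta_\lambda/\Theta_\lambda(0)$; we put $\phi_0=1$. For $d=1$ we
have $\phi(t)=\exp(-\omega t^\alpha)$, $t\geq0$, where $0<\alpha\leq2$,
${\rm Re}\,\omega>0$, and $\omega$ is real if $\alpha=2$ (see \cite{Fe}, Chapter
XVII).

The next lemma answers question (A). It uses a single convolution and allows
coefficients of either sign.

\begin{lem}
\label{lem.6}
Let $g$ be an admissible strictly stable density on $\R$. If, for some $a>0$,
$p_a*p_a$ is a finite linear combination of members of the family, then
$\alpha=1$ and $\omega$ is real.
\end{lem}

\begin{pr}{Proof}
By hypothesis, there are constants $A_j$ and $\lambda_j>0$ with
\be
\label{theta}
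\Theta_a(t)^2=A_0+\sum_{j=1}^JA_j\Theta_{\lambda_j}(t).
\ee

Assume first that $\alpha\neq1,2$. On $(0,2\pi)$ we have
$\Theta_\lambda=E_\lambda+S_\lambda$, where
$E_\lambda(t)=\exp(-\omega\lambda^\alpha t^\alpha)$ and
\[
S_\lambda(t)=\sum_{n=1}^\infty\Big\{
\exp\big(-\omega\lambda^\alpha(2\pi n+t)^\alpha\big)
+\exp\big(-\overline{\omega}\lambda^\alpha(2\pi n-t)^\alpha\big)\Big\}.
\]
For bounded complex $t$ and large $n$ the terms are
$O(\exp(-\epsilon n^\alpha))$, so $S_\lambda$ is holomorphic in the disc
$|t|<2\pi$. Continue (\ref{theta}) analytically once around the origin. The
functions $S_\lambda$ are unchanged, while $E_\lambda$ turns into
$\widetilde E_\lambda(t)=\exp(-\omega e^{2\pi i\alpha}\lambda^\alpha t^\alpha)$.
Subtracting the two identities, we obtain
\[
(E_a-\widetilde E_a)(E_a+\widetilde E_a+2S_a)
=\sum_{j=1}^JA_j(E_{\lambda_j}-\widetilde E_{\lambda_j}),\qquad 0<t<2\pi .
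\]
Since $E_a\not\equiv\widetilde E_a$, the function $S_a$ extends meromorphically
to ${\rm Re}\,t>0$. Near $t=2\pi$, it is the sum of a holomorphic function and
the single term $\exp(-\overline\omega a^\alpha(2\pi-t)^\alpha)$. So this term
is meromorphic at $2\pi$. That is impossible, because its difference from $1$
vanishes there to the noninteger order $\alpha$.

Next, let $\alpha=2$. Then $p_a(k)$ is proportional to $e^{-\kappa k^2}$ for
some $\kappa>0$, and $e^{\kappa k^2/2}(p_a*p_a)(k)$ is proportional to
\[
\sum_{j\in\Z}e^{-2\kappa(j-k/2)^2}
=\sqrt{\frac{\pi}{2\kappa}}\,\sum_{n\in\Z}(-1)^{kn}e^{-\pi^2n^2/(2\kappa)} .
\]
This sequence alternates between two distinct values. By hypothesis it also
equals, for $k\neq0$, a finite sum $\sum_jB_je^{\beta_jk^2}$ with real
$B_j,\beta_j$. Such a sum has a limit in $[-\infty,\infty]$ as $k\to\infty$, a
contradiction.

Hence $\alpha=1$. Summing two geometric series in (\ref{poisson}) gives
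\[
\Theta_\lambda(t)=\frac{e^{-\lambda\omega t}}{1-e^{-2\pi\lambda\omega}}
+\frac{e^{\lambda\overline\omega t}}{e^{2\pi\lambda\overline\omega}-1},
\qquad 0<t<2\pi .
\]
The left side of (\ref{theta}) contains $e^{a(\overline\omega-\omega)t}$ with a
nonzero coefficient. On the right side, the only exponent with zero real part is
$0$. Therefore $\omega=\overline\omega$.
\end{pr}

\begin{pr}{Proof of Theorem \ref{theo.1}}
If $g$ is the stated Cauchy density, then $p_\lambda=f_{\omega\lambda}$ and
(\ref{two}) applies. Conversely, suppose that the family of $g$ is almost
closed. By Lemma \ref{lem.1} and Theorem \ref{theo.2}, $g$ is strictly stable,
since a two-point law has no density. Lemma \ref{lem.6} now gives
$\phi(t)=e^{-\omega|t|}$ with $\omega>0$.
\end{pr}

One might hope for a formula like (\ref{two}) for the multivariate Cauchy
density, which is proportional to $(1+|x|^2)^{-(d+1)/2}$. Our last result rules
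this out.

\begin{theo}
\label{theo.3}
If $d\geq2$, no even admissible density on $\R^d$ has an almost closed
discretized scale family.
\end{theo}

\begin{pr}{Proof}
Suppose that $g$ is such a density. By Lemma \ref{lem.1}, every projection
$t\cdot X$, $t\neq0$, satisfies the hypothesis of Theorem \ref{theo.2}, with the
same r.v.'s $R_{a,b}$. The projections have densities, so
$\phi(at)\phi(bt)=\phi(ct)$ for all $t\in\R^d$ and every value $c$ of $R_{a,b}$.
Thus $X$ is symmetric and strictly stable. Consequently $\phi=e^{-\psi}$, where
$\psi$ is real, continuous, positive away from the origin, and
$\psi(st)=|s|^\alpha\psi(t)$ for $s\in\R$.

By (\ref{poisson}), $\phi_\lambda(t)$ is positive and continuous in $\lambda>0$.
It tends to $1$ as $\lambda\to0$, because $\sum_{k\neq0}G(|k|/\lambda)\to0$. Fix
$\epsilon>0$ so small that $\psi(t+2\pi n)>\psi(t)$ whenever $n\neq0$ and
$\psi(t)\leq2\epsilon$. For these $t$,
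\be
\label{asy}
\phi_\lambda(t)\sim\exp(-\lambda^\alpha\psi(t)),\qquad\lambda\to\infty .
\ee
Fix a large $b$. For large $a$, almost closedness gives a r.v.\ $Q_a\geq0$ with
\[
\phi_a(t)\phi_b(t)=\E\,\phi_{Q_a}(t),\qquad t\in\R^d .
\]
Evaluate this at a point $t^*$ with $\psi(t^*)=2\epsilon$. For each fixed $L$ we
have $\inf_{\lambda\leq L}\phi_\lambda(t^*)>0$, and so
$\Pr(Q_a\leq L)=O(\exp(-2\epsilon a^\alpha))$ as $a\to\infty$.

Now let $t,t'$ belong to $\Sigma=\{\psi=\epsilon\}$, and let $\delta>0$. By
(\ref{asy}), there is $L$ such that
$\phi_\lambda(t)\leq(1+\delta)\phi_\lambda(t')$ for $\lambda>L$. Hence
\[
\phi_a(t)\phi_b(t)\leq(1+\delta)\,\phi_a(t')\phi_b(t')
+O\big(\exp(-2\epsilon a^\alpha)\big).
\]
Multiply by $\exp(\epsilon a^\alpha)$, let $a\to\infty$, and then let
$\delta\to0$. We obtain $\phi_b(t)\leq\phi_b(t')$, and equality follows on
interchanging $t$ and $t'$. Thus, for all large $b$,
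\[
\sum_{n\in\Z^d}\exp\big(-b^\alpha\psi(t+2\pi n)\big)
\]
does not depend on $t\in\Sigma$. By the uniqueness theorem for Dirichlet series,
neither does the countable set $\{\psi(t+2\pi n):n\in\Z^d\}$.

Let $e_1=(1,0,\ldots,0)$. The set $\Sigma$ is homeomorphic to the unit sphere,
so it is connected for $d\geq2$. The continuous function $\psi(t+2\pi e_1)$
takes countably many values on $\Sigma$, and is therefore constant there. But
$\Sigma$ contains two points $\pm se_1$ with $s>0$, at which this function takes
the distinct values $|2\pi\pm s|^\alpha\psi(e_1)$.
\end{pr}

\begin{REM}
Evenness was used to make $\psi$ real and $\phi_\lambda$ positive. We do not
know whether Theorem \ref{theo.3} holds without it.
\end{REM}

\begin{thebibliography}{99}
\small

\bibitem{De}
Deny, J.\ (1960). Sur l'\'equation de convolution $\mu=\mu*\sigma$.
{\it S\'eminaire Brelot-Choquet-Deny, Th\'eorie du Potentiel}, {\bf 4},
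expos\'e 5.

\bibitem{Fe}
Feller, W.\ (1971). {\it An Introduction to Probability Theory and its
Applications}, Vol.\ II, 2nd ed. Wiley, N.Y.

\bibitem{JMOW}
Jasiulis-Go{\l}dyn, B.H.; Misiewicz, J.K.; Omey, E.; Weso{\l}owski, J.\ (2019).
How exceptional is the extremal Kendall and Kendall-type convolution.
arXiv:1912.13453.

\bibitem{Ke}
Kemp, A.W.\ (1997). Characterizations of a discrete normal distribution.
{\it J.\ Statist.\ Plann.\ Inference}, {\bf 63}, 223--229.

\bibitem{Ki}
Kingman, J.F.C.\ (1963). Random walks with spherical symmetry.
{\it Acta Math.}, {\bf 109}, 11--53.

\bibitem{Ku}
Kucharczak, J.\ (1973). A characterization of $\alpha$-convolutions.
{\it Colloq.\ Math.}, {\bf 27}, 141--147.

\bibitem{LR}
Lau, K.-S.; Rao, C.R.\ (1984). Solution to the integrated Cauchy functional
equation on the whole line. {\it Sankhy\=a Ser.\ A}, {\bf 46}, 311--318.

\bibitem{MOU}
Misiewicz, J.K.; Oleszkiewicz, K.; Urbanik, K.\ (2005). Classes of measures
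closed under mixing and convolution. Weak stability.
{\it Studia Math.}, {\bf 167}, 195--213.

\bibitem{Pa}
Papadatos, N.\ (2022). The characteristic function of the discrete Cauchy
distribution. In memory of T.\ Cacoullos.
{\it J.\ Stat.\ Theory Pract.}, {\bf 16}, article 47. arXiv:1809.09443.

\bibitem{Pl}
Pleschberger, L.J.E.\ (2026). Discrete hyperbolic secant distributions.
arXiv:2609.11293.

\bibitem{RL}
Ramachandran, B.; Lau, K.-S.\ (1991). {\it Functional Equations in Probability
Theory}. Academic Press, Boston.

\bibitem{SK}
Sl\'amov\'a, L.; Klebanov, L.B.\ (2015). Generalized definitions of discrete
stability. arXiv:1502.02588.

\bibitem{SvH}
Steutel, F.W.; van Harn, K.\ (1979). Discrete analogues of self-decomposability
and stability. {\it Ann.\ Probab.}, {\bf 7}, 893--899.

\bibitem{To}
Townes, F.W.\ (2025). Broadly discrete stable distributions. arXiv:2509.05497.

\bibitem{U64}
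Urbanik, K.\ (1964). Generalized convolutions.
{\it Studia Math.}, {\bf 23}, 217--245.

\bibitem{U67}
Urbanik, K.\ (1967). A characterization of a class of convolutions.
{\it Colloq.\ Math.}, {\bf 18}, 239--249.

\end{thebibliography}
\end{document}
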